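# Tight cycle relaxations for ordered variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michini characterized the sign patterns for which the cycle relaxation of a zero-one quadratic program is always tight. We ask what remains of this characterization when each variable takes finitely many ordered values and is encoded by threshold bits. Suppose that each interaction is, up to sign, a product of two nondecreasing functions. We show that the relaxation is tight for all objectives with a given sign pattern if and only if no two odd cycles of the signed graph share an edge. The same holds for interactions that are totally positive of order two. For bilinear interactions, blocks whose edges are covered by two nodes are also allowed, and on triangle-free graphs nothing else is. As a consequence, there are zero-one quadratic forms with arbitrarily large odd clique minors whose cycle relaxation is tight for every linear term.

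**Keywords:** boolean quadric polytope; metric polytope; cycle relaxation; signed graph; binarization; total positivity.

## 1 Introduction

For a graph $H$, let $H+r$ be obtained by joining a new node $r$ to all nodes of $H$. The polytope $\mathrm{BQP}_3(H)$ consists of the vectors $(x,y)\in\mathbb R^{V(H)\cup E(H)}$ such that the vector $z$ given by $z_{ru}=x_u$ and $z_{uv}=x_u+x_v-2y_{uv}$ lies in the metric polytope of $H+r$ [2, 4]. That is, $0\le z\le 1$ and

$$z(D)-z(C\setminus D)\le |D|-1\qquad C\text{ cycle of }H+r,\ D\subseteq C,\ |D|\text{ odd}.\tag{1}$$

The *cycle relaxation* of maximizing $\sum_u c_uX_u+\sum_{uv}q_{uv}X_uX_v$ over binary vectors $X$ is

$$\max\{c^Tx+q^Ty:(x,y)\in \mathrm{BQP}_3(H)\}.\tag{BQP3}$$

A relaxation is *tight* if it has the same optimal value as the original problem. Using a theorem of Guenin [5], Michini [10] proved that (BQP3) is tight for all $c$ and all $q$ with a given sign pattern if and only if the signed graph has no odd-$K_4$ minor. See also Weller [14].

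Binary variables often arise as the bits of variables with larger domains. Which sign patterns of the *original* problem guarantee that the cycle relaxation of its binary encoding is tight?

Let $G=(V,E)$ be a simple graph without isolated nodes. We consider the problem

$$\max\Big\{\sum_{i\in V}h_i(\xi_i)+\sum_{ij\in E}\theta_{ij}(\xi_i,\xi_j):\ \xi_i\in\{0,\dots,k_i\}\ \ \forall i\in V\Big\},\tag{OP}$$

where the functions $h_i$ are arbitrary. In the bits $X_{ia}=[\xi_i\ge a]$, $1\le a\le k_i$, the objective is quadratic. The coefficient of $X_{ia}X_{jb}$ is

$$q^{ij}(a,b)=\theta_{ij}(a,b)-\theta_{ij}(a-1,b)-\theta_{ij}(a,b-1)+\theta_{ij}(a-1,b-1).$$

Let $\hat G$ be the graph in which two bits are adjacent if they belong to the same variable or to adjacent variables. The cycle relaxation of (OP) maximizes the linearized objective subject to

$$(x,y)\in \mathrm{BQP}_3(\hat G),\qquad y_{ia,ia'}=x_{ia'}\quad(i\in V,\ a<a').\tag{OP3}$$

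An instance has *sign pattern* $\Sigma\subseteq E$ if $q^{ij}\le0$ for $ij\in\Sigma$ and $q^{ij}\ge0$ for $ij\notin\Sigma$. We distinguish three types of such instances, each containing the previous one.

- *Quadratic:* $\theta_{ij}=q_{ij}f_i(\xi_i)f_j(\xi_j)$, where $q_{ij}\neq0$ and each $f_i$ is strictly increasing. This covers quadratic programs whose variables range over arbitrary finite sets of reals.
- *Product:* $\theta_{ij}=\pm f_{ij}(\xi_i)f_{ji}(\xi_j)$, where the factors are nondecreasing and may depend on the edge.
- *Totally positive:* all $2\times2$ minors of $q^{ij}$ are nonnegative for $ij\notin\Sigma$ and nonpositive for $ij\in\Sigma$. This allows, for example, $\theta_{ij}=-|\xi_i-\xi_j|$.

Signed graphs and blocks are defined in Section 2. Our first result and its converse are the following.

**Theorem 1.** *If every block of $(G,\Sigma)$ is balanced or a cycle, then (OP3) is tight for every totally positive instance with sign pattern $\Sigma$.*

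**Proposition 1.** *If some block of $(G,\Sigma)$ is neither balanced nor a cycle, then (OP3) is not tight for some product instance with sign pattern $\Sigma$ and all $k_i=2$.*

The condition on the blocks says that no two odd cycles share an edge. Total positivity cannot be dropped, even on one edge.

**Proposition 2.** *Let $ij\notin\Sigma$ lie on an odd cycle, and let $q$ be any positive matrix with a negative $2\times2$ minor. Then (OP3) is not tight for some instance with sign pattern $\Sigma$ in which $q^{ij}=q$ and all other interactions are products.*

Quadratic instances admit one more kind of block.

**Theorem 2.** *Suppose that every block of $(G,\Sigma)$ is balanced, is a cycle, or has two nodes that cover all its edges. Then (OP3) is tight for every quadratic instance with sign pattern $\Sigma$.*

**Proposition 3.** *If $G$ is triangle-free and the hypothesis of Theorem 2 fails, then (OP3) is not tight for some quadratic instance with sign pattern $\Sigma$ and all $k_i=2$.*

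For quadratic instances on graphs with triangles, we do not obtain a full characterization.

Theorem 2 also applies to ordinary zero-one programs, which have no ordering constraints.

**Corollary 1.** *Let $(G,\Sigma)$ be as in Theorem 2, and let $q_{ij}<0$ for $ij\in\Sigma$ and $q_{ij}>0$ otherwise. Let $L_i$, $i\in V$, be linear forms in pairwise disjoint sets of binary variables. Then (BQP3) is tight for $c^TX+\sum_{ij\in E}q_{ij}L_i(X)L_j(X)$, for every $c$.*

The signed graphs of these zero-one programs can have arbitrarily large odd clique minors (Example 2), so Corollary 1 does not follow from [10]. It also shows that, once the quadratic part is fixed, such a minor need not cause a gap for any linear term.

Table 1 compares our results with the binary case.

**Table 1: Sign patterns for which the cycle relaxation is always tight**

| Instances | Necessary and sufficient condition |
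|---|---|
| binary | no odd-$K_4$ minor [10] |
| ordered, quadratic, $G$ triangle-free | each block is balanced, a cycle, or a $K_{2,n}$ |
| ordered, product or totally positive | each block is balanced or a cycle |
| ordered, unrestricted | balanced (Lemma 1, Proposition 2) |

The threshold encoding is standard for Markov random fields. It reduces the balanced case to a minimum cut problem [8, 11], and Kohli et al. [9] apply roof duality to it. Sontag and Jaakkola [12] impose cycle inequalities for all bipartitions of the domains, together with nonnegative pairwise joint probabilities. Relaxation (OP3) uses only thresholds and allows these probabilities to be negative. The main step in each of our two proofs is to remove the negative values without loss. Envelopes of fixed bilinear functions are described in [6] for cactus graphs, and in [7] for even wheels and complete split graphs with unit coefficients. Our results concern the strength of the relaxation. We do not claim a new polynomially solvable class.

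Section 2 collects preliminaries and Section 3 gives examples. We prove Theorem 1 in Section 4, Theorem 2 and Corollary 1 in Section 5, and the three propositions in Section 6.

## 2 Preliminaries

In a signed graph $(G,\Sigma)$, the edges of $\Sigma$ are *negative* and the others are *positive*. A cycle is *odd* if it has an odd number of negative edges. A subgraph without odd cycles is *balanced*. A *block* is a bridge or a maximal 2-connected subgraph. We write $t_+=\max(t,0)$ and $[n]=\{1,\dots,n\}$.

*Reversing* a variable means replacing $\xi_i$ by $k_i-\xi_i$. This complements its bits and changes the sign of every edge at $i$. It preserves (OP3) and the three types of instances. By reversals, any balanced subgraph can be made positive.

Every point of the metric polytope of a graph extends to a point of the metric polytope of the complete graph [1]. The latter is described by the inequalities (1) for triangles. We may thus assume that $y$ is defined on all pairs of bits, and that

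$$\max(0,x_u+x_v-1)\le y_{uv}\le\min(x_u,x_v),\qquad y_{uv}+y_{uv'}-y_{vv'}\le x_u.\tag{2}$$

Given $(x,y)$, let $\tilde{\mathbb E}F$ be the value at $(x,y)$ of the linearization of a quadratic function $F$ of the bits. A random vector $\xi$ *has marginals $x$* if $\Pr(\xi_i\ge a)=x_{ia}$ for all its bits. A block $B$ is *roundable* if, for every rational feasible point of (OP3), some random $\xi$ with marginals $x$ satisfies

$$\mathbb E\sum_{ij\in E(B)}\theta_{ij}\ \ge\ \tilde{\mathbb E}\sum_{ij\in E(B)}\theta_{ij}.$$

**Lemma 1.** *Balanced blocks are roundable. If all blocks are roundable, then (OP3) is tight.*

*Proof.* Make a balanced block positive. Draw $U$ uniformly from $[0,1]$ and let $X_u=[U\le x_u]$. Then $\mathbb EX_uX_v=\min(x_u,x_v)\ge y_{uv}$, which proves the first statement.

Now take an optimal vertex of (OP3), which is rational. The random vectors of two blocks give a common cut node the same law, so they can be glued along the block forest. The expected objective value of the resulting vector is at least the value of (OP3). □

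## 3 Examples

The first example illustrates Proposition 1.

**Example 1.** Let $\xi,\eta\in\{0,1,2\}$ have bits $A\ge A'$ and $B\ge B'$, and let $U,W$ be binary. Consider

$$2U(A+B'-1)+2W(A'+B-1)-\xi\eta .$$

The graph is $K_4$ minus an edge, which has no odd-$K_4$ minor. Maximizing over $U,W$ gives $-(A-A')(B-B')$, so the optimum is $0$. Now set

$$x_A=x_B=\tfrac23,\quad x_{A'}=x_{B'}=\tfrac13,\quad y_{A'B'}=0,\quad y=\tfrac13\text{ on the other five pairs}.\tag{3}$$

All entries of $z$ are $1/3$ or $2/3$, so the triangle inequalities hold. Taking $U$ and $W$ to be copies of $B'$ and $A'$ gives a feasible point of value $1/3$. It assigns "probability" $-1/3$ to $\xi=\eta=1$.

The second example illustrates Corollary 1.

**Example 2.** Let $L_i=X_{i1}+\dots+X_{ik}$ for $i\in[4]$, and consider $L_1L_2+L_2L_3+L_3L_4-L_4L_1$. Contracting the $k$ positive paths $X_{1a}X_{2a}X_{3a}X_{4a}$ produces an odd-$K_k$ minor. Nevertheless, (BQP3) is tight for every linear term.

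## 4 Optimizing over an odd cycle

A matrix $D$ is *Monge* if $D(a,b)+D(a',b')\le D(a,b')+D(a',b)$ whenever $a<a'$ and $b<b'$. The min-plus product

$$(D\odot D')(u,v)=\min_j\{D(u,j)+D'(j,v)\}$$

is associative and preserves the Monge property [3, 13].

For a permutation $\pi$ of $[N]$ and $0\le u,v\le N$, let $D_\pi(u,v)=|\pi([u])\triangle[v]|$. The next lemma is a form of the known correspondence between min-plus products and the 0-Hecke monoid [13]. We include a proof.

**Lemma 2.** *For permutations $\pi,\rho$ there is a permutation $\rho'$ with $D_{\rho'}\le D_\rho$ and $D_\pi\odot D_\rho=D_{\rho'\pi}$.*

*Proof.* Let $\tau_j$ exchange $j$ and $j+1$. Then $D_{\tau_j}(u,v)=|u-v|$, except that $D_{\tau_j}(j,j)=2$. Hence multiplying $D_\pi$ by $D_{\tau_j}$ changes only column $j$, which becomes $1+\min\{D_\pi(u,j-1),D_\pi(u,j+1)\}$. Checking which of $j,j+1$ lie in $\pi([u])$ gives

$$D_\pi\odot D_{\tau_j}=\begin{cases}D_{\tau_j\pi}&\text{if }\pi^{-1}(j)<\pi^{-1}(j+1),\\ D_\pi&\text{otherwise.}\end{cases}$$

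We can build $\rho$ from the identity by steps of the first kind, so $D_\rho=D_{\tau_{j_1}}\odot\dots\odot D_{\tau_{j_m}}$. Therefore $D_\pi\odot D_\rho=D_{\rho'\pi}$, where $\rho'$ is the composition of a subsequence of these transpositions. The inequality $D_{\rho'}\le D_\rho$ follows from $D_{\mathrm{id}}\le D_{\tau_j}$ and the triangle inequality $D_{\pi_2\pi_1}\le D_{\pi_1}\odot D_{\pi_2}$. □

*Proof of Theorem 1.* By Lemma 1, it suffices to round an odd cycle $1,\dots,\ell$. Fix a rational feasible point $(x,y)$. After reversals, only the edge $\ell1$ is negative. Put $\xi_{\ell+1}=k_1-\xi_1$. The matrix $w_i$ of the interaction between $\xi_i$ and $\xi_{i+1}$ then has nonnegative entries and nonnegative $2\times2$ minors, for every $i\in[\ell]$.

We may assume that these entries and minors are positive. Indeed, the laws with marginals $x$ form a compact set, so we can pass to a limit. To approximate $w_i\neq0$, multiply it on both sides by matrices with entries $\varepsilon^{(a-a')^2}$, which keeps the minors nonnegative by the Cauchy–Binet formula. Then multiply entry $(a,b)$ by $e^{\varepsilon ab}$. If $w_i=0$, use the entries $\varepsilon e^{\varepsilon ab}$.

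A *cell* of *layer* $i$ is a pair $e=(a,b)\in[k_i]\times[k_{i+1}]$. It has weight $w_e=w_i(a,b)$ and *levels* $s_e=x_{ia}$ and $t_e=x_{i+1,b}$. A *tour* consists of one cell $e_i$ from each layer. Consider the problem of minimizing $\sum_ew_e\zeta_e$ subject to

$$\zeta_e\ge|s_e-t_e|\qquad\text{for each cell},\tag{4}$$

$$\sum_{i=1}^{\ell}\zeta_{e_i}+\sum_{i=1}^{\ell-1}|t_{e_i}-s_{e_{i+1}}|+|t_{e_\ell}-(1-s_{e_1})|\ge1\qquad\text{for each tour}.\tag{5}$$

The left side of (5) is the *length* of the tour, and its absolute values are the *junctions*.

The vector $\zeta_e=s_e+t_e-2y_e$ is feasible. Indeed, two bits $u,v$ of one variable have $z_{uv}=|x_u-x_v|$, so (5) is the inequality (1) in which $D$ consists of the edge in layer $\ell$. Let $\zeta$ now be a rational optimal solution. It suffices to find a random $\xi$ with marginals $x$ such that the two bits of each cell $e$ differ with probability at most $\zeta_e$.

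We border each layer with the indices $0$ and $k+1$, at levels $1$ and $0$. On the new cells we put $\zeta_e=|s_e-t_e|$. These cells have no weight and belong to no tour.

**Claim 1.** *Any two cells of a bordered layer satisfy $\zeta_e\le\zeta_{e'}+|s_e-s_{e'}|+|t_e-t_{e'}|$.*

*Proof of claim.* This is clear if $e$ satisfies (4) with equality. Otherwise $e$ lies on a tour of length one, because $w_e>0$. If $e'$ is not a border cell, replace $e$ by $e'$ in that tour and apply (5).

By (4), the terms of the tour other than $\zeta_e$ add up to at least $|s_e+t_e-1|$. Hence $\zeta_e\le\min(s_e+t_e,\,2-s_e-t_e)$, which gives the claim when $e'$ is a border cell. ⋄

For cells $e=(a,b)$ and $e'=(a',b')$ of one layer, let

$$m(e,e')=\zeta_{ab}+\zeta_{a'b'}-\zeta_{ab'}-\zeta_{a'b}.$$

The pair is *concordant* if $(a-a')(b-b')>0$, and *discordant* if $(a-a')(b-b')<0$.

**Claim 2.** *If $e,e'$ are concordant and $e'$ satisfies (4) with equality, then $m(e,e')\le0$.*

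*Proof of claim.* Denote the levels by $s,t$ and $s',t'$. Since $(s-s')(t-t')\ge0$, either $t'$ lies between $s'$ and $t$, or $s'$ lies between $s$ and $t'$. In the first case, $\zeta_{a'b}\ge|s'-t|=\zeta_{a'b'}+|t-t'|$. Claim 1 gives $\zeta_{ab}\le\zeta_{ab'}+|t-t'|$, and the claim follows. The second case is symmetric. ⋄

**Claim 3.** *Each bordered layer of $\zeta$ is Monge.*

*Proof of claim.* Claim 2 handles the rectangles that meet the border. For the other cells, define

$$\Psi(e,e')=\begin{cases}-m(e,e')_+&\text{if }e,e'\text{ are concordant},\\ (-m(e,e'))_+&\text{if }e,e'\text{ are discordant},\\0&\text{otherwise.}\end{cases}$$

We first show that any two tours of length one satisfy

$$\sum_{i=1}^\ell\Psi(e_i,e_i')\ge0.\tag{6}$$

Write $m_i=m(e_i,e_i')$. We may assume that some concordant layer $i$ has $m_i>0$. Crossing the two tours in layer $i$ and again in another layer $j$ gives two tours of total length $2-m_i-m_j$. Hence $m_j\le-m_i$. Every other layer is therefore concordant and contributes $0$ to (6), or is discordant and contributes at least $m_i$. It remains to find a discordant layer.

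Cross the tours in layer $i$ and at a junction, whose terms in the two tours are $|t-s|$ and $|t'-s'|$. We obtain

$$|t-s|+|t'-s'|-|t-s'|-|t'-s|\le-m_i<0,$$

which forces $(t-t')(s-s')>0$. Thus the difference between the levels of the two tours is nonzero and keeps its sign across every junction. It also keeps its sign across a concordant layer. If all layers were concordant, $s_{e_1}-s_{e_1'}$ would have the same sign as $(1-s_{e_1})-(1-s_{e_1'})$, a contradiction. This proves (6).

By complementary slackness, $w$ is a nonnegative combination of incidence vectors of tours of length one and of cells at which (4) is tight. Expanding both copies of $w$, and using (6) and Claim 2, we get

$$\sum_{i}\ \sum_{e,e'\text{ in layer }i}w_ew_{e'}\Psi(e,e')\ge0 .$$

Grouped by rectangles, the same sum equals

$$2\sum_i\sum_{a<a',\,b<b'}\big(w_i(a,b')w_i(a',b)-w_i(a,b)w_i(a',b')\big)\,m\big((a,b),(a',b')\big)_+ .$$

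All the coefficients are negative, so all the positive parts vanish. ⋄

Choose $N$ such that all the numbers $Ns_e$, $Nt_e$ and $N(s_e+t_e-\zeta_e)/2$ are integers. For integers $0\le u,v\le N$, define

$$D_i(u,v)=\min_e\big\{|u-Ns_e|+N\zeta_e+|Nt_e-v|\big\},$$

where $e$ ranges over the bordered layer $i$. This matrix is a min-plus product of three Monge matrices, so it is Monge. Moreover, $D_i(u,v)\equiv u+v\pmod 2$, and $D_i(u,v)=|u-v|$ if $u$ or $v$ is in $\{0,N\}$. The mixed differences of $(u+v-D_i(u,v))/2$ are therefore nonnegative integers with all row and column sums equal to one. Hence $D_i=D_{\pi_i}$ for a permutation $\pi_i$.

Next, $(D_1\odot\dots\odot D_\ell)(u,N-u)\ge N$ for every $u$. If the minimizing cells form a tour, this follows from (5). Otherwise the minimizing sequence goes from $u$ to $N-u$ through $0$ or $N$, and it follows from (4).

Repeated use of Lemma 2 gives permutations $\pi_i'$ with $D_{\pi_i'}\le D_i$ whose composition $\pi=\pi'_\ell\cdots\pi'_1$ satisfies $D_\pi(u,N-u)\ge N$ for all $u$. Thus $\pi([u])$ is the complement of $[N-u]$, which means that $\pi(j)=N+1-j$.

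Draw $\omega_1$ uniformly from $[N]$, let $\omega_{i+1}=\pi_i'(\omega_i)$, and put $X_{ia}=[\omega_i\le Nx_{ia}]$. Since $\omega_{\ell+1}=N+1-\omega_1$, we have $\xi_{\ell+1}=k_1-\xi_1$, as required. The marginals are $x$. The bits of a cell $e$ of layer $i$ differ with probability $D_{\pi'_i}(Ns_e,Nt_e)/N\le\zeta_e$. □

## 5 Optimizing over a block covered by two nodes

We construct the joint law of the two covering variables by least squares. The following lemma will show that no other variable loses from this choice.

Let $S=[-M,M]\times[\gamma-M,\gamma+M]$ be cut into rectangular cells by finitely many horizontal and vertical lines. Let $T$ be a set of interior grid points, none of them on the line $s+t=\gamma$. Call a point of $T$ *low* or *high* according to its side of this line. Let $F^-$ be the set of cells southwest of some low point, and $F^+$ the set of cells northeast of some high point. These disjoint sets consist of the *forbidden* cells. All other cells are *allowed*.

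**Lemma 3.** *There is a function $P\ge0$ on $S$, constant on cells and zero on forbidden cells, whose integral along every row and every column is one, and such that*

$$P_{SW}+P_{NE}\ge P_{NW}+P_{SE}\tag{7}$$

*for the four cells around each interior grid point outside $T$.*

*Proof.* The line $s+t=\gamma$ crosses only allowed cells. Averaging the measure $ds$ on this line over each cell gives a function with all the properties except possibly (7). Among such functions, let $P$ minimize $\iint P^2$. By the optimality conditions, there is a function $\varphi(a,b)=\phi_a+\psi_b$ such that $P=\varphi_+$ on allowed cells. Here $a$ indexes columns and $b$ indexes rows.

**Claim 4.** *If $P$ is positive somewhere to the right of an allowed cell in its row, and somewhere below it in its column, then $\varphi\ge0$ on that cell.*

*Proof of claim.* Let the cell be $(a_0,b_0)$, and suppose that $\varphi(a_0,b_0)<0$. Let $A$ be the set of columns $a>a_0$ with $P(a,b_0)>0$, and let $|A|$ be their total width. Define $B$ and $|B|$ likewise for the rows $b<b_0$ with $P(a_0,b)>0$. Let $\rho$ be the integral of row $b_0$ over $A$, and $\kappa$ the integral of column $a_0$ over $B$.

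Each cell $(a,b)\in A\times B$ lies between $(a_0,b)$ and $(a,b_0)$ in the product order, so it is allowed. On it we have

$$P(a,b)=P(a,b_0)+P(a_0,b)-\varphi(a_0,b_0).$$

The integral of $P$ over $A\times B$ thus exceeds $\rho|B|+\kappa|A|$. It is also at most $\min(|A|,|B|)$, so $\rho+\kappa<1$.

Consequently, $P$ has integral $1-\rho>0$ to the left of the cell and $1-\kappa>0$ above it. The same argument in the northwest quadrant gives $(1-\rho)+(1-\kappa)<1$, a contradiction. ⋄

We also use the following observation. Suppose that $P$ strictly decreases from an allowed cell to its allowed right neighbor. Then $\phi$ decreases. Since the two columns have equal integrals, the right column has a positive cell whose left neighbor is forbidden, and hence lies in $F^-$. Similarly, if $P$ strictly decreases from an allowed cell to its allowed lower neighbor, then the lower row has a positive cell whose upper neighbor lies in $F^+$.

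Suppose that (7) fails at a point outside $T$.

*Case 1: all four cells are allowed.* Since $t\mapsto t_+$ is convex, the largest and smallest of the four values of $\varphi$ occur at $NW$ and $SE$, and they have strictly opposite signs. After a half-turn we may assume that $\varphi_{NW}>0>\varphi_{SE}$, $P_{NW}>P_{NE}$ and $P_{NW}>P_{SW}$. By the observation, $P$ is positive somewhere below $SE$ and somewhere to its right. This contradicts Claim 4.

*Case 2: some cell is forbidden.* Since the point is not in $T$, one of $NW,SE$ is forbidden. Since (7) fails, the other is allowed. Using a half-turn and the reflection in $s+t=\gamma$, we may assume that $SE\in F^-$. Then $SW\in F^-$.

The cell $NE$ is allowed. Indeed, $NE\in F^-$ would imply $NW\in F^-$, and $NE\in F^+$ would put $NW$ or $SE$ in $F^+$. The failure of (7) now says that $P_{NW}>P_{NE}$. By the observation, $P$ is positive at $SE$ or below it. But these cells lie in $F^-$, a contradiction. □

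*Proof of Theorem 2.* By Lemma 1 and Section 4, it suffices to round a 2-connected block whose edges are covered by nodes $1$ and $2$. Let $\alpha=f_1(\xi_1)$ take the values $\alpha_0<\dots<\alpha_k$, and let $\beta=f_2(\xi_2)$ take the values $\beta_0<\dots<\beta_n$. Put $\sigma_a=\alpha_a-\alpha_{a-1}$ and $\sigma'_b=\beta_b-\beta_{b-1}$.

For $0\le a\le k+1$ and $0\le b\le n+1$, let $C(a,b)=\tilde{\mathbb E}\big([\xi_1\ge a][\xi_2\ge b]\big)$. For a matrix $\hat C$ with the same border as $C$, define the mass at $(\alpha_a,\beta_b)$ by

$$\mu(a,b)=\hat C(a,b)-\hat C(a+1,b)-\hat C(a,b+1)+\hat C(a+1,b+1).$$

This is a signed measure with the prescribed marginals. Choose $\hat C$ to minimize $\sum_{a\in[k],\,b\in[n]}\sigma_a\sigma_b'(\hat C-C)(a,b)^2$ subject to $\mu(a,b)\ge0$ for $0<a<k$ and $0<b<n$. The problem is feasible, since we could take independent variables. Its optimality conditions read

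$$\sigma_a\sigma'_b\,(\hat C-C)(a,b)=g(a,b)-g(a-1,b)-g(a,b-1)+g(a-1,b-1).\tag{8}$$

Here $g\ge0$, and $g(a,b)=0$ if $a\in\{0,k\}$, if $b\in\{0,n\}$, or if $\mu(a,b)>0$.

**Claim 5.** *The measure $\mu$ is nonnegative.*

*Proof of claim.* By reversals and symmetry, it suffices to consider $\mu(k,b)$ for $0<b\le n$. By (8), $\mu(k,n)=\hat C(k,n)\ge C(k,n)\ge0$.

Suppose that $\mu(k,b)<0$ with $0<b<n$. Let $a_0<k$ be the largest index with $a_0=0$ or $\mu(a_0,b)>0$. Then $g(a_0,b)=0$. For $a_0<a\le k$, inequalities (2) and the ordering constraints give

$$\hat C(a,b)-\hat C(a,b+1)=\mu(k,b)<0\le C(a,b)-C(a,b+1).$$

Multiply by $\sigma_a$, sum over these $a$, and use (8). We get $g(a_0,b-1)/\sigma'_b+g(a_0,b+1)/\sigma'_{b+1}<0$, a contradiction. ⋄

Let $(\alpha,\beta)$ have law $\mu$. Summing (8) over all $a,b$ shows that $\mathbb E\alpha\beta=\tilde{\mathbb E}\alpha\beta$. This takes care of the edge $12$, if it is present.

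**Claim 6.** *Let $X_u$ be a bit of another variable, and let $Z=\lambda\alpha+\lambda'\beta$ with $\lambda,\lambda'\ne0$. Then $\tilde{\mathbb E}\big(X_u(Z-\gamma)\big)\le\mathbb E(Z-\gamma)_+$ for every $\gamma\in\mathbb R$.*

*Proof of claim.* The construction of $\mu$ commutes with reversing and rescaling $\alpha$ and $\beta$, so we may take $Z=\alpha+\beta$. By continuity, we may assume that the support $T$ of $\mu$ misses the line $s+t=\gamma$. Apply Lemma 3 with $M$ large and with the grid lines $s=\alpha_a$ and $t=\beta_b$.

View $C(s,t)=\tilde{\mathbb E}\big([\alpha>s][\beta>t]\big)$ and $\hat C(s,t)=\Pr(\alpha>s,\beta>t)$ as functions on $S$. By (2),

$$\tilde{\mathbb E}\big(X_u[\alpha>s]\big)+\tilde{\mathbb E}\big(X_u[\beta>t]\big)-x_u\le C(s,t).$$

Integrate against $P$. Since its row and column integrals are one, we obtain

$$\tilde{\mathbb E}\big(X_u(Z-\gamma)\big)\le\iint PC.$$

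Summation by parts in (8) gives

$$\iint P(\hat C-C)=\sum_{a,b}g(a,b)\,(P_{SW}+P_{NE}-P_{NW}-P_{SE}),$$

where the four cells surround $(\alpha_a,\beta_b)$. This sum is nonnegative by (7), because $g$ vanishes on $T$.

Finally, $\iint P\hat C$ is the expected $P$-mass southwest of $(\alpha,\beta)$. The southwest mass minus the northeast mass equals $Z-\gamma$. The former vanishes at low points and the latter at high points. Hence $\iint P\hat C=\mathbb E(Z-\gamma)_+$. ⋄

Each remaining node $v$ of the block contributes $f_v(\xi_v)Z$, where $Z=q_{1v}\alpha+q_{2v}\beta$. Give $\xi_v$ its prescribed marginals and couple it monotonically with $Z$. For each bit $X_u$ of $v$, there is then a $\gamma$ such that $X_u=1$ when $Z>\gamma$ and $X_u=0$ when $Z<\gamma$. Claim 6 yields

$$\mathbb EX_uZ=\gamma x_u+\mathbb E(Z-\gamma)_+\ge\tilde{\mathbb E}X_uZ .$$

Now $f_v(\xi_v)$ is a constant plus a positive combination of these bits, and $\mathbb EZ=\tilde{\mathbb E}Z$. The nodes $v$ are pairwise nonadjacent, so we may sample them independently given $(\alpha,\beta)$. Thus the block is roundable. □

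*Proof of Corollary 1.* Discard the variables that occur in no form, and complement others as needed. We may then assume that $L_i=\sum_{u\in V_i}\sigma_uX_u$ with all $\sigma_u>0$.

Work on the complete graph including $r$, and put $Y=1-2z$. The triangle inequalities become $|Y_{uv}\pm Y_{uv'}|\le1\pm Y_{vv'}$. Among the optimal points, choose one maximizing

$$\sum_i\ \sum_{\{u,u'\}\subseteq V_i}\sigma_u\sigma_{u'}Y_{uu'}.\tag{9}$$

Fix distinct $u,u'\in V_i$. For $v\ne u,u'$, let $\delta_v=Y_{uv}-Y_{u'v}$, and let $\delta_v'$ be the point of $[-|\delta_r|,|\delta_r|]$ nearest to $\delta_v$. Change $Y_{uv}$ and $Y_{u'v}$ so that their difference becomes $\delta'_v$, keeping $\sigma_uY_{uv}+\sigma_{u'}Y_{u'v}$ fixed. Raise $Y_{uu'}$ to its upper bound $1-|\delta_r|$.

The number $\delta'_v\pm\delta'_{v'}$ lies between $0$ and $\delta_v\pm\delta_{v'}$. So the new value of $Y_{uv}\pm Y_{uv'}$ lies between its old value and the old value of $Y_{u'v}\pm Y_{u'v'}$. The same holds for $u'$. Thus the triangles containing exactly one of $u,u'$ remain feasible.

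For a triangle $uu'v$, we need $|\delta_v'|\le|\delta_r|$ and $|Y_{uv}+Y_{u'v}|\le2-|\delta_r|$. The first holds by construction. The second follows by adding inequalities of the triangles $uvr$ and $u'vr$, or from $|Y|\le1$ if $v=r$.

The change preserves the objective, and it preserves the sum of the other terms of (9). Therefore $Y_{uu'}=1-|\delta_r|$ held already, which means that $y_{uu'}=\min(x_u,x_{u'})$. After sorting each $V_i$ by $x$, our point is feasible for (OP3) for a quadratic instance that is a restriction of the zero-one program. Theorem 2 completes the proof. □

## 6 Instances that are not tight

All three propositions use the point (3).

**Lemma 4.** *Let $R,R'$ be disjoint trees of positive edges in $G$, and suppose that the variables within each tree have a common domain. Let $K$ be a set of edges between the trees. Suppose that the sum $\bar q$ of their matrices, with rows indexed by the ends in $R$, satisfies*

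$$\bar q(a,b),\ \bar q(a+1,b+1)<0<\bar q(a,b+1),\ \bar q(a+1,b)$$

*for some $a,b$. Put any positive matrices on the tree edges and any matrices on the remaining edges. After scaling the former up and the latter down sufficiently, there are functions $h_i$ for which (OP3) is not tight.*

*Proof.* Let the variables of $R$ be copies of one variable, and likewise for $R'$. Use (3) for the bits $a,a+1$ of $R$ and the bits $b,b+1$ of $R'$. Fix earlier bits to $1$, and fix later bits and all other variables to $0$. This defines a feasible point $(x,y)$.

Consider a random $\xi$ with marginals $x$. On a tree edge we have $\mathbb E\theta_{ij}\le\tilde{\mathbb E}\theta_{ij}$, with equality only if $\xi_i=\xi_j$ almost surely. Suppose that equality holds on all tree edges. In (3), each of the four relevant values of $y$ attains the bound in (2) favored by the sign of $\bar q$. No law attains all four, since that would require a probability of $-1/3$. Hence $\mathbb E\sum_K\theta_{ij}<\tilde{\mathbb E}\sum_K\theta_{ij}$.

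By compactness, after scaling we have $\mathbb E\sum_E\theta_{ij}<\tilde{\mathbb E}\sum_E\theta_{ij}$ for every law with marginals $x$. The maximum of the left side is a concave polyhedral function of the marginals. Let $-c$ be a supergradient at $x$, and put $h_i=\sum_ac_{ia}X_{ia}$. Then the value of $(x,y)$ exceeds the optimum of (OP). □

*Proof of Proposition 1.* The block contains an odd cycle and an ear of this cycle. Together they form an unbalanced *theta*, that is, three internally disjoint paths with the same ends. Let $K$ consist of one edge from each path. Removing $K$ from the theta leaves two trees, which we make positive by reversals.

The edges of $K$ do not all have the same sign. After reversing all of one tree if necessary, two are positive and one is negative. Give them the rank-one matrices

$$\begin{pmatrix}2/5&2\\1/25&1/5\end{pmatrix},\qquad\begin{pmatrix}2/5&1/25\\2&1/5\end{pmatrix},\qquad-\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

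Use multiples of $\xi_i\xi_j$ with the prescribed signs on all other edges, and apply Lemma 4. □

*Proof of Proposition 2.* The ratio $q(a,b')q(a',b)/\big(q(a,b)q(a',b')\big)$ is a product of such ratios for consecutive rows and columns. So one of the latter equals $\lambda^4$ for some $\lambda>1$. In that $2\times2$ submatrix, multiply the diagonal entries by $\lambda$ and divide the other two by $\lambda$. The result extends to a positive rank-one matrix $q'$ of the same size as $q$.

Let $K$ consist of $ij$ and another edge of the odd cycle. Make the two remaining paths positive without reversing $i$ or $j$. The second edge of $K$ is then negative. Give it the matrix $-q'$, use products on all other edges, and apply Lemma 4. □

*Proof of Proposition 3.* Let $B$ be a block violating the hypothesis, and let $C$ be a longest odd cycle of $B$. We claim that $C$ and one of its ears form a theta other than $K_{2,3}$.

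Otherwise $C$ is a 4-cycle $1234$, and each ear has length two and joins opposite nodes. Every edge of $B$ outside $C$ lies on an ear. Since two nodes do not cover the edges of $B$, there are ears $1u3$ and $2v4$. We have $u\ne v$ because $G$ is triangle-free. The 6-cycles $12v43u$ and $14v23u$ have symmetric difference $C$, so one of them is odd. This contradicts the choice of $C$.

In a triangle-free theta other than $K_{2,3}$, the path lengths are at least $(1,3,3)$ or at least $(2,2,3)$. In both cases, the three edges of $K$ in the proof of Proposition 1 can be chosen pairwise disjoint. At their six ends, take the increments of $f_i$ from the factors of the three rank-one matrices. Let $f_i$ be the identity at all other nodes. Use multiples of $f_if_j$ with the prescribed signs on the edges outside $K$. Lemma 4 gives a quadratic instance for which (OP3) is not tight. □
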